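# Satisfiability of General Intruder Constraints with Regular Message Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** General intruder constraints describe attacks by Dolev–Yao intruders who cannot communicate. Avanesov, Chevalier, Rusinowitch and Turuani proved that their satisfiability is in NP, even with non-atomic symmetric keys. We show that no such result holds when variables range over regular tree languages, the usual model of recursive message types and XML schemas. Satisfiability is then undecidable for one fixed system of two constraints in one variable, with the type of that variable as input. It is also undecidable for systems of two constraints over a fixed finite family of types. The deduction rules are unchanged and, as in the original model, asymmetric encryption keys need not be public. In the other direction, for terms without a set constructor, we prove decidability for monotone systems, hence for a single constraint, and for systems with atomic symmetric keys.

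## 1. Introduction

The search for an attack on a bounded number of protocol sessions reduces to solving deducibility constraints [2, 3]. A single intruder never forgets, so its constraints are *monotone*: their left-hand sides form an increasing chain. Several isolated intruders give rise to *general* constraints, which lack this property.

Mazaré [4] decided general constraints with atomic keys. Avanesov, Chevalier, Rusinowitch and Turuani [1] allowed arbitrary symmetric keys and a set constructor, intended for XML nodes, and obtained an NP procedure. They show that a satisfiable system has a *conservative* solution, in which the value of each variable has at most twice the DAG size of the system.

To reach such a solution they replace parts of messages by the sets of their components. This destroys the format of a message, whereas XML messages usually have a prescribed format, often a recursive one. It is therefore natural to ask whether one can search for solutions that respect given formats.

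### 1.1. Contributions of the paper

We give each variable a regular tree language as its *type*.

First, we prove that satisfiability becomes undecidable with only two constraints (Theorem 1). In particular, no algorithm decides whether a tree automaton accepts a message from which two fixed intruders can each derive a fixed secret. The result also holds for a fixed finite family of types, and it makes the existence of a well-typed attack by three isolated intruders undecidable (Corollary 1). The reduction uses pairing, symmetric encryption with non-atomic keys, and asymmetric key pairs of which an intruder may hold one half or neither.

Second, for terms without sets, we show that the result is tight in two respects. Satisfiability is decidable for monotone systems (Theorem 2), so one constraint does not suffice. It is also decidable for any number of constraints if symmetric keys are atomic (Theorem 3). Thus regular types can be combined with non-monotonicity or with non-atomic keys, but not with both.

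### 1.2. Related works

The closest earlier work on types is by Truderung [5]. He restricts the form of messages by tree automata and decides insecurity for one intruder and atomic keys. Arnaud, Cortier and Delaune [6] decide security for classes of protocols that apply recursive tests to their inputs, also against one intruder. They build on the simplification of constraints to solved forms [7], which relies on monotonicity and on variable origination (each variable first occurs in a right-hand side). Theorems 2 and 3 do not assume origination.

Two earlier undecidability results are related. Küsters and Wilke [8] obtain undecidability with complex keys when honest agents are tree transducers, which rewrite messages recursively. Appendix A of [1] places the transitions of a Turing machine in new deduction rules. Here the rules are the standard ones, and no agent rewrites anything.

It is classical that equality tests between subterms make emptiness of tree automata undecidable [9]. Our automata have no such tests, and the main work is to make two intruders enforce them. The last step of the reduction is the textbook encoding of rewriting into Post's correspondence problem. The decision procedures use well-structured transition systems [11, 12] and Petri net reachability [13].

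## 2. Motivating examples

### 2.1. Well-typed attacks by several intruders

In the coordinated attack problem of [1], each channel is controlled by at most one intruder, and the intruders pool their knowledge only after the session. Call an attack *well-typed* if every protocol variable receives a value of its type. A type describes the whole term, including plaintexts and keys. It restricts the attacks under consideration, and we do not assume that an agent can test it by decryption.

Consider one honest agent with the actions
$$?_{a}\,t;\quad !_{b_0}\,t;\quad !_{b_1}\,t;\quad ?_{b_0}\,g;\quad ?_{b_1}\,g;\quad !_{b_0}\,\mathit{secret}. \tag{1}$$
It receives a document matching $t$ and forwards it to two recipients. If both answer $g$, it releases a fresh secret.

Let one intruder control the channel from $a$ and be able to compose every well-typed instance of $t$. For $X\in\{0,1\}$, let another intruder, with initial knowledge $I_X$, control the channels to and from $b_X$. A well-typed attack exists exactly when
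$$I_0\cup\{t\}\rhd g,\qquad I_1\cup\{t\}\rhd g \tag{2}$$
has a well-typed solution.

### 2.2. Conservative solutions are ill-typed

The following system is taken from [1]:
$$\{\mathrm{enc}(x,a),\mathrm{pair}(c,a)\}\rhd b,\qquad \{\mathrm{pair}(x,c)\}\rhd a .$$
It has the solution $x\mapsto\mathrm{enc}(\mathrm{pair}(a,b),c)$, which the transformation of [1] turns into the set of $a$, $b$ and $c$. If the type of $x$ asks for a ciphertext, this replacement is forbidden. A recursive type can forbid it at unboundedly many positions. Each of the remaining ciphertexts then imposes a condition on whoever has to open it.

## 3. Undecidability of general typed constraint systems

The proof has four steps.

1. We describe a derivation by the order in which it opens ciphertexts.
2. We define messages called threads, whose parts two intruders must open in a prescribed order.
3. We couple three threads so that the two intruders check an instance of Post's correspondence problem.
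4. We move the input from the type into the constraints.

### 3.1. Formal introduction to the problem

#### 3.1.1. Terms and notions

Terms are built from atoms and variables with $\mathrm{pair}(u,v)$, $\mathrm{enc}(u,v)$, $\mathrm{aenc}(u,\kappa)$, $\mathrm{priv}(\kappa)$ and $\mathrm{sig}(u,\mathrm{priv}(\kappa))$. Here $\kappa$ is an atom, or a variable that must be instantiated by an atom. We write $\langle u,v\rangle$ for $\mathrm{pair}(u,v)$ and $[u]_\kappa$ for $\mathrm{aenc}(u,\kappa)$. A *constant* is an atom $\kappa$ or its private key $\mathrm{priv}(\kappa)$. A *ciphertext* is a term $\mathrm{enc}(u,v)$, and $v$ is its key.

The deduction system DY is that of [1]. Its composition rules build a term with root pair, enc, aenc or sig from its two arguments. Its decomposition rules are
$$\langle u,v\rangle\to u,\qquad \langle u,v\rangle\to v,\qquad \mathrm{enc}(u,v),\,v\to u,\qquad [u]_\kappa,\,\mathrm{priv}(\kappa)\to u .$$
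We write $\mathrm{Der}(E)$ for the closure of a set $E$ of ground terms under these rules.

**Definition 1.** A *type* is a regular tree language of ground terms over finitely many atoms, given by a tree automaton. A *typed system* is a finite set of constraints $E_i\rhd t_i$, with each $E_i$ finite, together with a type for each variable. A *model* is a ground substitution $\sigma$ that sends each variable into its type and satisfies $t_i\sigma\in\mathrm{Der}(E_i\sigma)$ for all $i$.

**Theorem 1.** *There are finite sets of constants $I_0,I_1$ and a ground term $g$ with the following properties.*

*(a) Satisfiability of (2) is undecidable when $t$ is a single variable whose type is the input.*

*(b) There is a finite family of types such that satisfiability of (2) is undecidable when the input is a term $t$ whose variables have types in this family.*

On terms without sets, derivability in the system DY+ACI of [1] coincides with derivability in DY [1, Section 5]. So Theorem 1 holds for DY+ACI as well.

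#### 3.1.2. General properties used in the proof

Fix a finite set $E$ of ground terms and a set $O$ of *opened* ciphertexts. The *visible* terms form the least set that contains $E$ and is closed under

- the two projections;
- $[u]_\kappa\mapsto u$, when $\mathrm{priv}(\kappa)$ is visible;
- $\mathrm{enc}(u,v)\mapsto u$, when $\mathrm{enc}(u,v)\in O$.

The *known* terms are those obtained from visible terms by composition. Thus a known term is visible or has both arguments known. In particular, known constants are visible, and the components of a known pair are known.

A *run* from $E$ starts with $O=\emptyset$. Each step *opens*, that is, adds to $O$, a new visible ciphertext whose key is known. Runs are finite, because visible terms are subterms of $E$.

**Lemma 1.** *Every term known during a run is in $\mathrm{Der}(E)$. At the end of a maximal run, every term of $\mathrm{Der}(E)$ is known.*

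*Proof.* The first claim follows by induction. For the second, it suffices to show that the known terms are closed under decomposition. If the decomposed term is not visible, its arguments are known. If it is visible, so is the result: a known private key is visible, and by maximality a visible ciphertext with a known key has been opened. ∎

### 3.2. Threads

We call the two intruders *readers* $0$ and $1$. An integer is *own* for reader $X$ if it is congruent to $X$ modulo 2, and *foreign* otherwise. Its residue modulo 6 is its *phase*.

There are three *kinds* $T\in\{A,B,Z\}$ and two *colours* $c\in\{\mathsf a,\mathsf b\}$. We use the following atoms:

- the *data atoms* $\mathit{nil}$, $\mathit{done}^T$ and $z^T_i$;
- the *seals* $w^T_i$, $s^T_{i,c}$, $k^T_i$ and $\tau_i$.

The index of $\tau_i$ is read modulo 2 and the other indices modulo 6. We omit $T$ when it is clear. The goal is $g=\langle \mathit{done}^A,\langle \mathit{done}^B,\mathit{done}^Z\rangle\rangle$.

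A reader *applies* a seal $\kappa$ if it holds $\kappa$, and *removes* it if it holds $\mathrm{priv}(\kappa)$. The set $I_X$ consists of $\mathit{nil}$ and the keys given by this table.

| Seal | $i$ own for $X$ | $i$ foreign for $X$ |
|---|---|---|
| $w^T_i$ | removes only | applies only |
| $s^T_{i,c}$ and $\tau_i$ | removes only | neither |
| $k^T_i$ | applies only | neither |

A *message* is a term built from data atoms by pairing, symmetric encryption and $[\cdot]_\kappa$ with $\kappa$ a seal. No seal or private key can be extracted from a message, so the table remains valid throughout a run.

A *coin* for $X$ is a message $[u]_\kappa$ whose seal $X$ neither applies nor removes. A known coin is visible, and it makes nothing else visible. A *purse* for $X$ is a message built from $\mathit{nil}$ and coins for $X$ by pairing and $[\cdot]_{\tau_X}$. These coins are the *coins of the purse*.

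The sets $C_i$ of *cells* of kind $T$ and phase $i$ are defined by
$$C_i\ ::=\ z_i\ \mid\ \big[\langle d,\ \mathrm{enc}(u,\langle C_{i+1},v\rangle)\rangle\big]_{w_i},$$
where $d$ is any purse for reader $i\bmod 2$ and $u,v$ are any messages. In the second form, the ciphertext is the *gate* of the cell, and the displayed element of $C_{i+1}$ is its *successor*. Cells of different kinds or phases are different.

**Definition 2.** A *thread* of kind $T$ and length $n\ge1$ is a message
$$\big\langle\langle S_{-4},S_{-3}\rangle,\ \mathrm{enc}(\langle S_{-2},S_{-1}\rangle,W_0)\big\rangle$$
in which $W_n=z_n$ and
$$W_i=[\langle d_i,G_i\rangle]_{w_i},\qquad G_i=\mathrm{enc}(S_i,\langle W_{i+1},K_i\rangle),\qquad K_i=[U_{i+2}]_{k_i}\qquad(0\le i<n),$$
$$S_i=[\langle V_{i+4},e_i\rangle]_{s_{i,c_i}}\qquad(-4\le i<n).$$
Here $d_i,e_i$ are purses for reader $i\bmod 2$, the $c_i$ are colours, and $U_j\in C_j$. Moreover $V_j\in C_j$ for $j\le n$, and $V_j=\mathit{done}^T$ for $j>n$.

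We call $S_i$ a *box* and $K_i$ a *tag*. The outer ciphertext is the *lid*. It counts as gate $G_{-2}$ for reader 0 and as gate $G_{-1}$ for reader 1. For $-1\le i\le n-2$, the *fee* of $G_i$ consists of $d_{i+1}$, $S_{i+1}$ and $K_{i+1}$. The fee of $G_{-2}$ is empty.

A thread is *exact* if $V_j=W_j$ for $0\le j\le n$ and $U_j=W_j$ for $2\le j\le n$. Our types will not test these equalities. The next two lemmas show that the readers enforce them.

A *triple* is a message $M=\langle M^A,\langle M^B,M^Z\rangle\rangle$ in which $M^T$ is a thread of kind $T$. A run of reader $X$ is a run from $I_X\cup\{M\}$.

**Lemma 2.** *At each stage of a run of $X$, each thread has an own index $i$ with $-2\le i\le n$, called the position of $X$ in it, such that the opened ciphertexts are exactly the own gates $G_j$, $j<i$, of the three threads. Whenever $X$ opens $G_i$, we have $i\le n-2$, the fee of $G_i$ is already known, and $V_{i+2}=W_{i+2}$. If $i\ge0$, then also $U_{i+2}=W_{i+2}$.*

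*Proof.* We use induction on the run, starting from position $X-2$ in each thread. Assume that the statement holds so far. Apart from pairs, a thread at position $i$ contributes the following visible terms:

1. the lid and the foreign boxes of negative index (one of them only once the lid is open), these boxes being coins;
2. the own boxes $S_j$ with $j\le i-2$;
3. the own cells $V_j=W_j$ with $0\le j\le i$, and the term $V_{i+2}$, which we call the *candidate*;
4. the gates of the cells in item 3;
5. the purses of the boxes and cells in items 2 and 3, and the smaller purses from which they are built.

To see that the list is complete, note that it contains at most two ciphertexts besides the gates $G_j$, $j<i$. They are $G_i$ and the gate of the candidate. Both are proper subterms of every opened gate of the thread, and gates of different kinds are different. So neither has been opened.

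We first prove the following claim.

> (∗) If a foreign cell is known, then it has the form $[\langle d,\mathrm{enc}(u,\langle C,v\rangle)\rangle]_{w}$, where $d,u,v$ are known and the successor $C$ is visible.

No foreign cell is visible. So the cell is not an atom, and its purse $d$ and its gate are known. Every visible ciphertext either is a lid, whose key is not a pair, or has a key whose first component is a foreign cell. Since $C$ is own, the gate in question is not visible. Hence $u$, $C$ and $v$ are known. The reader does not apply own seals $w$, so $C$ is visible. This proves (∗).

Suppose that the next step opens the gate of the candidate. Then the successor of the candidate is known. By (∗), a visible cell of the same kind and of phase $i+4$ is a proper subterm of the candidate. By item 3 and its phase, this cell is some $W_j$ with $0\le j\le i-2$. But $W_j$ contains $S_{i-2}$, which contains the candidate. This is a contradiction.

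So the next step opens $G_i$ in one of the threads. If $i=-2$, the key $W_0$ is a known own cell, and is therefore visible. If $i\ge-1$, the foreign cell $W_{i+1}$ is known. Then (∗) shows that $i+1<n$, that the fee is known, and that $W_{i+2}$ is visible. In both cases $W_{i+2}$ is visible and is a proper subterm of every $W_j$ with $0\le j\le i$. By item 3, it is the candidate $V_{i+2}$.

If $i\ge0$, the tag $K_i$ is known as well. No term with an own seal $k$ is visible. Hence the own cell $U_{i+2}$ is known, and so visible. It is a proper subterm of $W_i$, so it too is the candidate. The position now becomes $i+2$. ∎

**Lemma 3.** *Suppose that both readers derive $g$ from a triple. Then in each of its threads:*

*(a) a maximal run of $X$ opens all own gates of index at most $n-2$, and the thread is exact;*

*(b) the boxes $S_{-4},\dots,S_{n-1}$ are pairwise distinct, and so are the tags;*

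*(c) at position $i$, the thread makes no coins visible except foreign boxes of negative index and the coins of the own purses $e_j$ ($j\le i-2$) and $d_j$ ($j\le i+2$).*

*Proof.* (a) By Lemma 1, $\mathit{done}^T$ becomes visible. In the list above it can only be the candidate, so the final position is at least $n-1$. Between them, the two readers thus open all of $G_{-2},\dots,G_{n-2}$. Lemma 2 gives exactness.

(b) If $j<l$ and $S_j,S_l$ have the same seal, then $l\ge j+6$. So $S_j$ properly contains $V_{j+4}=W_{j+4}$, which contains $S_l$. In the same way $K_j$ properly contains $W_{j+2}$, which contains $K_l$.

(c) This is read off the list, since by exactness the candidate is $W_{i+2}$ or $\mathit{done}^T$. ∎

**Lemma 4.** *In an exact thread, a reader at position $i\le n-2$ who knows the fee of $G_i$ can open $G_i$. At a position $i\ge n-1$, it sees $\mathit{done}^T$.*

*Proof.* The reader sees $V_{i+2}$. For $i\ge n-1$ this is $\mathit{done}^T$. Otherwise it is $W_{i+2}$, which for $i=-2$ is the required key. For $i\ge-1$, the reader composes $W_{i+1}$ from $W_{i+2}$ and the fee, applying $w_{i+1}$. For $i\ge0$, it also composes $K_i$, applying $k_i$. ∎

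### 3.3. Coupling three threads

Let $\alpha=\alpha_0\cdots\alpha_{n-1}$ be a word over $\{\mathsf a,\mathsf b,\square\}$, where $\square$ is a blank. We call $\alpha$ *balanced* if its letters at even positions and its letters at odd positions spell the same nonempty word once blanks are erased. The following form of Post's problem is proved in Appendix A.1.

**Lemma 5.** *There is a regular word language $R_0$ for which it is undecidable, given a word $u$ of length at least 4, whether $u$ is a prefix of a balanced word of $R_0$.*

Thread $A$ will carry a word $\alpha$, and thread $B$ a word $\beta$. To pass a non-blank letter of $A$, a reader will need a token that it can get only by passing the same letter in $B$. Each reader thereby compares one half of $\alpha$ with $\beta$. This works only if no token can be used twice, and the purpose of thread $Z$ is to force the tokens to be distinct.

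A *ticket* of kind $T$, phase $j$ and colour $c$ is any message $\langle[u]_{s^T_{j,c}},[v]_{k^T_j}\rangle$. An example is $H^T_j=\langle S^T_j,K^T_j\rangle$. A *token* of parity $j$ is any message $[u]_{\tau_j}$.

**Definition 3.** Let $R$ be a regular word language. The type $L_R$ consists of the triples that satisfy the following conditions for some $\alpha\in R$, whose length $n$ is the length of $A$.

- **(A1)** There are tickets $\langle p_l,p'_l\rangle$ of kind $Z$ and phase $l+1$, for $0\le l<n$, such that
$$d^A_l=\langle p_l,q_l\rangle\ \text{ with }\ q_l=[p'_l]_{\tau_l}\quad(l<n-1),\qquad d^A_{n-1}=q_{n-1}=[\langle p_{n-1},p'_{n-1}\rangle]_{\tau_{n-1}}.$$
- **(A2)** For $0\le l<n$, the purse $e^A_{l-3}$ is a pair. Its first component is a ticket of kind $A$ and phase $l$. If $\alpha_l=\square$, its second component is a token of parity $l$. Otherwise it is a ticket of kind $B$ and colour $\alpha_l$, whose phase has the parity of $l$.
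- **(B)** Thread $B$ has even length $2m$, and its colours $c_0,\dots,c_{2m-1}$ have the form $\beta_1,\beta_1,\dots,\beta_m,\beta_m$. For $0\le l<2m$, the purse $e^B_{l-1}$ is a token of parity $l$.
- **(Z)** The purse $e^Z_{-3}$ is a ticket $\langle p_{-1},p'_{-1}\rangle$ of kind $Z$ and phase 0.
- All other purses $d^T_i$ and $e^T_i$ are $\mathit{nil}$.

These conditions only prescribe shapes and never ask two subterms to be equal. An automaton for $L_R$ can therefore be computed from one for $R$. Indeed, messages, purses, cells, tickets and tokens form regular languages. A top-down automaton follows $W_0,W_1,\dots$ in each thread, keeping the phase of $i$ and a guess of $\min(n-i,4)$. In $A$ it also keeps a state of the automaton for $R$, and in $B$ the previous colour.

### 3.4. From models to balanced words

Throughout this subsection, both readers derive $g$ from some $M\in L_R$. We fix a maximal run for each.

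**Lemma 6.** *The tokens $q_0,\dots,q_{n-1}$ are pairwise distinct.*

*Proof.* Let $J_l=\{j:-1\le j\le l,\ j\equiv l \pmod 2\}$. We prove the following statement by induction on $l$, for $1\le l\le n-1$.

> $P(l)$: the length of $Z$ exceeds $l+1$, and
> $$\{p_j:j\in J_l\}=\{S^Z_{j+1}:j\in J_l\},\qquad \{p'_j:j\in J_l\}=\{K^Z_{j+1}:j\in J_l\}.$$

Let $X=l\bmod 2$, and consider the stage just before $X$ opens $G^A_{l-2}$. By Lemma 2 it knows $d^A_{l-1}$, and hence $p_{l-1}$. This term has an own seal $s^Z_{l,c}$, which $X$ does not apply, so it is visible. By the list in the proof of Lemma 2, it is a box $S^Z_h$ with $h\equiv l\pmod 6$, and the position of $X$ in $Z$ is at least $h+2$.

We claim that $h\ge l$. For $l=1$ this follows from $h\ge-4$. For $l\ge2$ we have $p_{l-1}=S^Z_l$. When $l\in\{2,3\}$, this is seen by comparing phases in $P(l-1)$. When $l\ge4$, it is seen by subtracting the sets in $P(l-3)$ from those in $P(l-1)$. Since boxes are distinct, $h=l$.

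Thus $X$ has already opened $G^Z_j$ for every $j\in J_l$. By Lemma 2, the length of $Z$ exceeds $l+1$, and $X$ knows $S^Z_{j+1}$ and $K^Z_{j+1}$ for all these $j$. They are coins, so they are visible. By Lemma 3(b), they are $|J_l|$ distinct boxes and $|J_l|$ distinct tags, and none is a box of negative index.

The position of $X$ in $A$ is $l-2$. By Lemma 3(c) and Definition 3, the visible coins with a seal of kind $Z$, other than boxes of negative index, are among the $p_j$ and $p'_j$ with $j\in J_l$. Counting gives $P(l)$.

Tokens of different parity have different seals, which settles the case $n\le2$. For $n\ge3$, the statements $P(n-1)$ and $P(n-2)$ show that the $p'_j$ of equal parity are pairwise distinct. Hence so are the $q_j$. ∎

**Proposition 1.** *The word $\alpha$ is balanced.*

*Proof.* Fix a reader $X$, and let $l_1<\dots<l_h$ be the foreign positions of non-blank letters of $\alpha$. We show that $\alpha_{l_1}\cdots\alpha_{l_h}=\beta_1\cdots\beta_m$.

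In thread $B$, the reader opens in order the $m$ gates $G^B_{l-1}$ with $l$ foreign and $0\le l<2m$. The fee of the $j$-th of them includes a box of colour $\beta_j$, and opening it reveals one token. Thread $B$ reveals no other token to $X$.

Let $1\le r\le h$, and consider the stage just before $X$ opens $G^A_{l_r-1}$. It knows $q_l$ for every foreign $l$ with $0\le l\le l_r$. These are coins, so they are visible, and they are distinct by Lemma 6.

At this stage thread $A$ has revealed the purses $e^A_{l-3}$ for the same indices $l$. They hold one token for each blank letter, which is $r$ fewer than are needed. By Lemma 3(c), the remaining tokens come from $B$. So $r\le m$, and $X$ has opened at least $r$ of the $m$ gates above.

Consequently $X$ sees $r$ distinct foreign boxes of $B$, with non-negative indices and colours $\beta_1,\dots,\beta_r$. By Lemma 3(b) and (c), they can come only from the $r$ tickets of kind $B$ that $A$ has revealed so far. Those have colours $\alpha_{l_1},\dots,\alpha_{l_r}$. So the two lists of colours agree as multisets. As this holds for every $r$, we get $h\le m$ and $\alpha_{l_r}=\beta_r$ for all $r\le h$.

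At the end of the run, $X$ sees $m$ distinct such boxes, while $A$ has revealed only $h$ tickets of kind $B$. Hence $m\le h$. Both halves of $\alpha$ therefore spell $\beta_1\cdots\beta_m$, and $m\ge1$. ∎

### 3.5. From balanced words to models

**Proposition 2.** *For every balanced $\alpha\in R$, there is a triple in $L_R$ with word $\alpha$ from which both readers derive $g$.*

*Proof.* Let $n=|\alpha|\ge2$, and let $\beta_1\cdots\beta_m$ be the common word. If $\alpha_l$ is the $j$-th non-blank letter of its parity, put $\varphi(l)=2(j-1)+(l\bmod 2)$. This is a bijection from the non-blank positions onto $\{0,\dots,2m-1\}$. It preserves parity and is increasing on each parity class.

We build three exact threads, in the order below. Unspecified colours are arbitrary, and the last tag of each thread contains the atom $z$ of the required phase.

1. Thread $Z$ has length $n+1$. We set $\langle p_l,p'_l\rangle=H^Z_{l+1}$ for $-1\le l<n$. This determines the tokens $q_l$.
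2. Thread $B$ has length $2m$, the colours prescribed in (B), and $e^B_{\varphi(l)-1}=q_l$.
3. Thread $A$ has $e^A_{l-3}=\langle H^A_l,q_l\rangle$ if $\alpha_l=\square$, and $e^A_{l-3}=\langle H^A_l,H^B_{\varphi(l)}\rangle$ otherwise.

Each box, tag and purse refers only to earlier threads or to larger indices of its own thread. So the terms are well defined, and the triple lies in $L_R$.

We now describe a run of $X$, using Lemma 4 at each step. Reader 0 first opens the three lids. Reader 1 first opens the lid of $Z$, with the ticket $e^Z_{-3}$.

The reader then treats the foreign indices $l\in\{0,\dots,n-1\}$ in increasing order. When it comes to $l$, it is at position $l-1$ in $A$. It sees $e^A_{l-3}$ and the own purses $d^A_j$ with $j\le l+1$. It collects the fee of $G^A_{l-1}$ as follows.

- The ticket $H^A_l$ is in $e^A_{l-3}$.
- If $\alpha_l=\square$, so is $q_l$. Otherwise the reader uses $H^B_{\varphi(l)}$ to open its next gate $G^B_{\varphi(l)-1}$ in $B$, and finds $q_l$ there.
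- If $l<n-1$, it also needs $p_l=S^Z_{l+1}$. Each own purse $d^A_j$ yields $H^Z_{j+1}$, which pays for $G^Z_j$. So the reader opens its gates of $Z$ up to $G^Z_{l+1}$, whose plaintext is $p_l$.

It then opens $G^A_{l-1}$. After the last foreign index, it has opened its gates of $A$ up to index $n-2$ and its gates of $B$ up to index $2m-2$. It sees all own purses $d^A_j$, so it can open its gates of $Z$ up to index $n-1$. All three atoms $\mathit{done}^T$ are now visible. ∎

### 3.6. The undecidability results

*Proof of Theorem 1.* (a) Given $u$, let $R$ be the set of words of $R_0$ with prefix $u$, and give the variable $t$ the type $L_R$. By Propositions 1 and 2, system (2) is satisfiable if and only if $R$ contains a balanced word. This is undecidable by Lemma 5.

(b) Appendix A.2 computes from $u$ a term $t_u$, with types from a fixed finite family, whose well-typed instances are exactly the elements of this $L_R$. The same argument applies. ∎

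**Corollary 1.** *The existence of a well-typed coordinated attack is undecidable for three intruders, one honest agent with six actions, and a fixed finite family of types.*

*Proof.* Use protocol (1) with $t=t_u$. Give the first intruder all seals and data atoms, so that it can compose every message. ∎

**Corollary 2.** *No computable function of a satisfiable typed system bounds the size of its smallest model, even for the systems of Theorem 1.*

*Proof.* Whether a given substitution is a model is decidable by Lemma 1. A computable bound would thus decide satisfiability. ∎

## 4. Decidable classes of typed constraint systems

A typed system is *monotone* if its constraints can be ordered so that $E_1\subseteq\dots\subseteq E_n$. It has *atomic keys* if, in all its well-typed instances, the key of every ciphertext is an atom. We work in DY and treat constants as leaves.

### 4.1. Preparing a system

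Consider the ground terms over the finitely many atoms of the system and its types. A product of deterministic bottom-up automata gives a computable congruence of finite index on these terms, such that each type is a union of classes and each constant is alone in its class. For a binary symbol $f$, the classes of $u$ and $v$ determine whether $f(u,v)$ is a term, and if so its class.

A system is *prepared* if the type of each variable is one class, which is not that of a constant. Its *names* are its subterms together with all constants. Each name has a well-defined class. A model is *injective* if it gives different values to different names.

**Lemma 7.** *From a typed system $\mathcal S$ one can compute finitely many prepared systems such that $\mathcal S$ is satisfiable if one of them is, and one of them has an injective model if $\mathcal S$ is satisfiable. Monotonicity and atomic keys are preserved.*

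*Proof.* Choose a class within the type of each variable. Substitute the variables whose class is a constant, and discard choices that do not put atoms in the asymmetric key positions. The resulting systems are prepared.

Then repeat the following step any number of times. Choose two distinct unifiable subterms, and take an idempotent most general unifier $\theta$ without new variables. Apply $\theta$, provided $x\theta$ has the class of $x$ for every variable $x$. Each step removes a variable, so finitely many systems arise.

A model of the new system, composed with $\theta$, is a model of the old one. Conversely, a model that identifies two distinct subterms factors through their unifier, which then respects classes. So every model leads to one that is injective on subterms. It is injective on names, since no variable has a constant value. Finally, substitution preserves inclusions, and each well-typed instance of a new system is a well-typed instance of $\mathcal S$. ∎

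It therefore suffices to give tests that accept every prepared system with an injective model, and accept only satisfiable systems.

### 4.2. Monotone systems

**Theorem 2.** *Satisfiability of monotone typed systems in DY is decidable.*

*Proof.* Take a prepared system with $E_1\subseteq\dots\subseteq E_n$. A *configuration* consists of a counter $j\in\{1,\dots,n+1\}$ and a finite word of *nodes*. Each node carries a class, possibly a name, and two flags, *derived* and *fixed*. Every name occurs exactly once, with its own class, and to the right of its arguments. Unnamed nodes have non-constant classes.

In an initial configuration, $j=1$ and all nodes are named. The derived nodes are those of $E_1$, and the fixed nodes are those that are not variables.

To *deduce at* $u=f(v_1,v_2)$, for nodes $u,v_1,v_2$, means to do one of the following:

- if $v_1$ and $v_2$ are derived, mark $u$ derived;
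- if $u$ is derived and $f=\mathrm{pair}$, mark $v_1$ and $v_2$ derived;
- if $u$ is derived, $f$ is enc or aenc, and the node of the decryption key is derived, mark $v_1$ derived.

There are four moves.

1. Insert anywhere an unnamed node with neither flag set.
2. Deduce at a name $f(s_1,s_2)$ and its two arguments.
3. Choose an unfixed node $u$, nodes $v_1,v_2$ to its left, and a symbol $f$ that maps their classes to the class of $u$. Mark $u$ fixed and deduce at $u=f(v_1,v_2)$.
4. If $j\le n$ and $t_j$ is derived, increase $j$. If the new value is at most $n$, mark the names in the new $E_j$ derived.

The test accepts if the counter can reach $n+1$.

*Soundness.* Given an accepting sequence of moves, assign terms to the nodes of the last word from left to right. A constant stands for itself. A compound name, or a node fixed by move 3, gets the term built from the values of its arguments. Every other node gets an arbitrary term of its class. All values have the right class, so the variables define a well-typed substitution $\sigma$, and each name $s$ has value $s\sigma$. By induction and monotonicity, a node that is derived while the counter is $j\le n$ has its value in $\mathrm{Der}(E_j\sigma)$. Hence $\sigma$ is a model.

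*Completeness.* Let $\sigma$ be an injective model. Derive $t_1\sigma,\dots,t_n\sigma$ in turn, keeping all terms obtained. Treat the two projections of a pair as one step, and omit steps that yield nothing new. Call the term that a step composes or decomposes its *principal term*. After the step, that term and the arguments extractable from it are all available. So no term is principal twice.

List the values of the names and all subterms involved, without repetition, by increasing size. Start from the initial configuration with the induced order, and insert the unnamed terms by move 1. Replay each step by move 2 if its principal term has a compound name, and by move 3 otherwise. Use move 4 after each $t_j\sigma$. This sequence accepts.

*Effectiveness.* Write $c\le c'$ if the counters agree and the word of $c$ is a scattered subword of that of $c'$. This is a well-quasi-order by Higman's lemma [11]. A move from $c$ can be copied from any $c'\ge c$, and the results are again related by $\le$. So the predecessors of an upward-closed set form an upward-closed set.

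A move involves at most three unnamed nodes. Hence each minimal predecessor of $\{c':c'\ge c\}$ has at most three more nodes than $c$, and these predecessors can be found by enumeration. The accepting configurations form an upward-closed set whose minimal elements have no unnamed nodes.

Starting from this set, we repeatedly add predecessors, as in [12]. An increasing chain of upward-closed sets in a well-quasi-order stabilizes. It remains to check whether the limit contains an initial configuration. ∎

Move 3 can forget the arguments of a node because no term is principal twice. This fails in Section 3, where one reader opens a gate and the other composes it.

### 4.3. Systems with atomic keys

**Theorem 3.** *Satisfiability of typed systems with atomic keys in DY is decidable.*

*Proof.* Let $E$ be ground with atomic keys, and let $F$ be a set of constants. Write $\mathrm{Acc}(E,F)$ for the closure of $E$ under projections and under decryptions whose decryption key is in $F$. Then $t\in\mathrm{Der}(E)$ if and only if there are distinct constants $\kappa_1,\dots,\kappa_m$ such that

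- $\kappa_j\in\mathrm{Acc}(E,\{\kappa_1,\dots,\kappa_{j-1}\})$ for each $j$, and
- $t$ can be composed from $\mathrm{Acc}(E,\{\kappa_1,\dots,\kappa_m\})$.

The condition is clearly sufficient. For necessity, take a maximal sequence with the first property. Constants cannot be composed, so the composable terms are closed under decomposition, as in Lemma 1.

Take a prepared system. For each constraint $E_i\rhd t_i$, choose a sequence $\kappa^i_1,\dots,\kappa^i_{m_i}$ of distinct constants. There are finitely many choices, and we try them all. We use two sorts of *marks* on terms:

- the mark $(i,j)$, for $0\le j\le m_i$, asserts membership in $\mathrm{Acc}(E_i\sigma,\{\kappa^i_1,\dots,\kappa^i_j\})$;
- the mark $i?$ requests that the term be composable from this set for $j=m_i$.

We build a Petri net. A place specifies a class, possibly a name, and a set of marks. We refer to the tokens of the net as nodes. Initially there is one node for each name. The names in $E_i$ carry all marks $(i,j)$, and $t_i$ carries $i?$. There are three families of transitions.

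1. Create an unnamed, unmarked node of a non-constant class.
2. Remove a non-constant node $u$, choosing remaining nodes $v_1,v_2$, possibly equal, and a symbol $f$ that maps their classes to that of $u$. If $u$ has a compound name, these must be its root and its arguments. Copy each mark $(i,j)$ of $u$ to the arguments that can be extracted with $\kappa^i_1,\dots,\kappa^i_j$. Copy each mark $i?$ of $u$ to both arguments, unless $u$ carries $(i,m_i)$.
3. Remove the node of a constant $\kappa$, provided it carries $(i,m_i)$ whenever it carries $i?$, and carries $(i,j-1)$ whenever $\kappa=\kappa^i_j$.

These are finitely many ordinary transitions, each consuming at most three nodes and producing at most two. The test accepts if the empty marking is reachable. Reachability of a marking in a Petri net is decidable [13].

*Soundness.* Given a firing sequence that ends in the empty marking, define the values of the nodes in reverse order of removal. This gives a well-typed substitution $\sigma$, and each name $s$ has value $s\sigma$. Every assertion $(i,j)$ is true, by induction along the sequence. Every request $i?$ is met, by induction in reverse order of removal. Together with the conditions in transition 3, the criterion above shows that $\sigma$ is a model.

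*Completeness.* Given an injective model, choose the sequences that the criterion provides. Create a node for each unnamed subterm of the instantiated system. Remove the nodes by decreasing size, using their actual arguments, and the constants last.

When a node is removed, all terms that have it as an argument are already gone. So it carries exactly the assertions $(i,j)$ that are true of it. It follows that a request reaches only terms that meet it. All constants therefore satisfy the conditions of transition 3, and the empty marking is reached. ∎

## 5. Conclusions

The NP procedure of [1] depends on the freedom to change the format of a solution. With regular types, two constraints are undecidable under the same deduction rules, and no computable bound replaces the linear bound on solutions. For terms without sets, decidability returns if either monotonicity or atomic keys is imposed.

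We have not determined the complexity of the two decidable cases. We also leave open whether Corollary 1 holds with two intruders, and whether Theorem 1 holds when every asymmetric encryption key is public.

## Appendix A. Proofs

### A.1. Proof of Lemma 5

There are a finite string rewriting system over an alphabet $\Gamma$ and a word $v$ such that $\{w: w\to^*v\}$ is undecidable. This follows from the construction of [10], applied to a universal machine.

A *tile* is a pair of words over $\Gamma\cup\{\#\}$, called its top and its bottom. Consider the tile sequences made of three parts:

1. any number of tiles $(c,\varepsilon)$ with $c\in\Gamma$, followed by $(\#,\varepsilon)$;
2. any number of rounds, each consisting of tiles $(c,c)$, one tile $(r,\ell)$ for a rule $\ell\to r$, further tiles $(c,c)$, and $(\#,\#)$, where $c$ ranges over $\Gamma$;
3. the tile $(\varepsilon,v\#)$.

They form a regular language over a finite set of tiles. If the first part spells $w\#$, the tops spell $w\#w'_1\#\cdots w'_k\#$ and the bottoms spell $w_1\#\cdots w_k\#v\#$, where $w_i\to w'_i$ is the rewriting step of round $i$. The two words are equal exactly when these steps form a derivation from $w$ to $v$.

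Code the letters of $\Gamma\cup\{\#\}$ by distinct words over $\{\mathsf a,\mathsf b\}$ of one common length, at least 2. Code a tile by writing each symbol of its coded top followed by $\square$, and then each symbol of its coded bottom preceded by $\square$. Let $R_0$ be the set of codes of the above sequences. Even positions spell the tops and odd positions spell the bottoms.

Let $u$ be the code of $(w\#,\varepsilon)$, which has length at least 4. A word of $R_0$ has prefix $u$ exactly when its first part spells $w\#$. So $u$ is a prefix of a balanced word of $R_0$ if and only if $w\to^*v$. ∎

### A.2. The term $t_u$

Let $\ell=|u|\ge4$, and let $R$ be the set of words of $R_0$ with prefix $u$. In every triple of $L_R$, thread $A$ has length $n\ge\ell$.

Write out a triple, unfolding thread $A$ by the equations for $W_i$ and $G_i$ for $0\le i\le\ell-4$. Put a fresh variable in place of each of the following parts:

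- the threads $M^B$ and $M^Z$;
- the boxes $S^A_i$, for $-4\le i\le\ell-4$;
- the purses $d^A_i$ and the tags $K^A_i$, for $0\le i\le\ell-4$;
- the cell $W^A_{\ell-3}$.

Call the resulting term $t_u$. The type of each variable is the set of values that Definitions 2 and 3 allow at its place.

The types of $M^B$, $M^Z$ and $S^A_{-4}$ are fixed. For the other indices $i\le\ell-4$ we have $i+4\le n$. So the type of $S^A_i$ depends only on the phase of $i$ and on the letter $\alpha_{i+3}$, which belongs to $u$. The types of $d^A_i$ and $K^A_i$ depend only on the phase of $i$.

The type of $W^A_{\ell-3}$ consists of the tails $W_{\ell-3},\dots,W_n$, with $n\ge\ell$, that have the prescribed shape and whose boxes carry a word $\alpha_\ell\cdots\alpha_{n-1}$ of the residual $u^{-1}R_0$. It is regular, by the automaton described after Definition 3. It depends only on the phase of $\ell$ and on this residual, and $R_0$ has finitely many residuals.

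All these types thus come from one finite family, independent of $u$. The conditions on different variables are independent of one another. Hence the well-typed instances of $t_u$ are exactly the elements of $L_R$. ∎

## References

[1] T. Avanesov, Y. Chevalier, M. Rusinowitch, M. Turuani, Satisfiability of general intruder constraints with and without a set constructor, arXiv:1103.0220 (2011); J. Symbolic Comput. 80 (2017). Section numbers refer to the arXiv version.

[2] J. Millen, V. Shmatikov, Constraint solving for bounded-process cryptographic protocol analysis, ACM CCS, 2001.

[3] M. Rusinowitch, M. Turuani, Protocol insecurity with a finite number of sessions and composed keys is NP-complete, Theor. Comput. Sci. 299 (2003).

[4] L. Mazaré, Computational Soundness of Symbolic Models for Cryptographic Protocols, Ph.D. thesis, INP Grenoble, 2006.

[5] T. Truderung, Regular protocols and attacks with regular knowledge, CADE, 2005.

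[6] M. Arnaud, V. Cortier, S. Delaune, Deciding security for protocols with recursive tests, CADE, 2011.

[7] H. Comon-Lundh, V. Cortier, E. Zălinescu, Deciding security properties for cryptographic protocols. Application to key cycles, ACM Trans. Comput. Logic 11 (2010).

[8] R. Küsters, T. Wilke, Automata-based analysis of recursive cryptographic protocols, STACS, 2004.

[9] H. Comon et al., Tree Automata Techniques and Applications, 2007.

[10] E. Post, Recursive unsolvability of a problem of Thue, J. Symbolic Logic 12 (1947).

[11] G. Higman, Ordering by divisibility in abstract algebras, Proc. London Math. Soc. (3) 2 (1952).

[12] A. Finkel, Ph. Schnoebelen, Well-structured transition systems everywhere!, Theor. Comput. Sci. 256 (2001).

[13] E. W. Mayr, An algorithm for the general Petri net reachability problem, SIAM J. Comput. 13 (1984).
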